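# The oracle cost of replacing projections by half-spaces in variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with an $L$-Lipschitz mapping on a convex level set $C=\{c\le 0\}$ in a real Hilbert space. The set lies in a ball of radius $R$, satisfies Slater's condition, and is accessed only through separating half-spaces. Let $W$ be any symmetric closed convex neighborhood of the origin. Suppose that the mapping is monotone and that $C$ contains a translate of $W$ centered at an $\varepsilon/2$-solution. Our first algorithm, which knows neither $W$ nor $L$, finds a feasible $\varepsilon$-solution with a budget of $O(1+LR^2/\varepsilon+\Gamma(W/R))$ oracle calls, where $\Gamma$ is a log-determinant of the polar set. In infinite dimensions this is optimal among deterministic methods, up to absolute constants, for every $W$ contained in the ball of radius $R/2$. As a consequence, the extragradient rate $O(1/N)$ survives for piecewise smooth, semidefinite and some semi-infinite constraints. Our second algorithm converges linearly for strongly pseudomonotone mappings when $c$ has a corner of finite rank $m$ at the solution, and $m$ enters the complexity additively. Each iteration of both algorithms solves finite-dimensional convex problems built from the stored half-spaces.

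**Keywords:** Variational inequality; Subgradient extragradient method; Half-space; Oracle complexity; Monotone; Strongly pseudomonotone

## 1 Introduction

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$. Let $C=\{x\in H\mid c(x)\le0\}$ for a convex function $c$, and let $f:C\to H$. The variational inequality $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We measure the error of $x\in C$ by $\operatorname{Gap}(x)=\sup_{u\in C}\langle f(u),x-u\rangle$, and call $x$ an $\varepsilon$-solution if $\operatorname{Gap}(x)\le\varepsilon$.

If $f$ is monotone and $L$-Lipschitz and $C\subset R\mathbb B$, the extragradient method finds an $\varepsilon$-solution in $O(LR^2/\varepsilon)$ iterations [7, 11]. Each iteration projects twice onto $C$, which may be expensive. Fukushima [6] proposed to use instead the half-spaces

$$C(x)=\{u\in H\mid c(x)+\langle\zeta,u-x\rangle\le0\},\quad\zeta\in\partial c(x),\tag{1.2}$$

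and Censor, Gibali and Reich [4] replaced one of the two extragradient projections by a projection onto a half-space.

Ma and Wang [9] gave two further algorithms. The first converges linearly for strongly pseudomonotone $f$, but retains one projection onto $C$. The second,

$$y^k=P_{C(x^k)}\big(x^k-\lambda_kf(x^k)\big),\qquad x^{k+1}=P_{C(x^k)}\big(y^k-\lambda_k(f(y^k)-f(x^k))\big),$$

uses only half-spaces, but its analysis requires $f$ to be monotone and $c$ to have a Lipschitz gradient.

Later work also separates smooth from nonsmooth constraints. Boob, Deng and Khalafi [2] obtain the complexity $O(\varepsilon^{-1})$ in the first case and $O(\varepsilon^{-2})$ in the second. For smooth constraints, Wu, Luo and Ouyang [19] reduce the number of constraint gradients to $O(\varepsilon^{-1/2})$. This leaves two questions.

**Question 1** *What does it cost to replace the projection by half-spaces on a general convex set, and which property of the set governs that cost?*

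**Question 2** *Can strongly pseudomonotone problems be solved at a linear rate by half-spaces alone when the set has a corner at the solution?*

We answer Question 1 through a number $\Gamma(W)$ attached to a symmetric convex set $W$ (Definition 2.2). Consider the monotone problems for which $v+W\subset C$ at some $\varepsilon/2$-solution $v$. If $H$ is infinite-dimensional and $W\subset\frac R2\mathbb B$, the deterministic oracle complexity of this class is

$$\frac{LR^2}{\varepsilon}+\Gamma(W/R),\tag{1.3}$$

up to absolute multiplicative and additive constants (Theorems 3.1 and 3.2). Thus the price of giving up the projection is one additive term, determined by the shape of $C$ around a single approximate solution. One algorithm attains (1.3) for all $W$ at once. It evaluates $f$ only on $C$ and returns a point of $C$.

For Question 2, suppose that $f$ is $\sigma$-strongly pseudomonotone and that $c(x^*+h)\le A\|\Pi h\|+K\|h\|^2$, where $\Pi$ is an unknown orthogonal projector of rank at most $m$. After an initial logarithmic cost, our second algorithm halves its error bound every

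$$O\Big(\frac{L+\eta K}{\sigma}+m\Big)$$

oracle calls on average, where $\eta$ is a Slater constant (Theorem 4.1). Knowledge of these constants can be dispensed with at the price of logarithmic factors in them (Corollary 4.1).

The closest results that we know concern convex minimization. Its complexity for a prescribed set of subgradients is bounded by fat-shattering dimensions in [3, 16]. For Euclidean balls $W$, the term $\Gamma$ reproduces the classical bounds of [13]. For objectives with $k$ unknown smooth pieces and quadratic growth, Zhang and Sra [20] obtain linear convergence, with a worst-case count of $k^2$ times the condition number. Davis and Jiang [5] obtain local, nearly linear convergence near an active manifold.

Our construction borrows several ideas. Inscribed ellipsoids are due to Tarasov, Khachiyan and Erlikh [18]. A proximal term in a cutting-plane potential appears in [14], and a regularized log-determinant in the finite-dimensional method [21]. Extragradient steps generate cuts in [1]. We also use the level sets of [8] and the accuracy certificates of [12]. The quantity $\Gamma$ is a form of the information gain of [17].

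Sect. 2 contains definitions and auxiliary facts. Sect. 3 treats monotone problems and the lower bound, and Sect. 4 treats strongly pseudomonotone problems. Sect. 5 applies the results to three classes of nonsmooth constraints.

## 2 Preliminaries

The following conditions hold throughout.

**A1:** *The function $c:H\to\mathbb R$ is continuous and convex, $C=\{c\le0\}\subset R\mathbb B$, and $c(\hat x)=-\gamma<0$ for some $\hat x$.*

**A2:** *The mapping $f:C\to H$ is $L$-Lipschitz continuous.*

The algorithms are not given $\hat x$. They use (1.2) only when $c(x)>0$, and any closed half-space that contains $C$ but not $x$ would serve equally well. We fix $G>0$ with $\|f\|\le G$ on $C$ and put $\eta=2GR/\gamma$.

We write $(p\otimes p)h=\langle p,h\rangle p$. Determinants are taken only of finite-rank perturbations of the identity, so they are ordinary determinants on a finite-dimensional subspace.

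**Definition 2.1** The mapping $f$ is *monotone* if $\langle f(y)-f(x),y-x\rangle\ge0$ for all $x,y\in C$. It is *$\sigma$-strongly pseudomonotone*, with $\sigma>0$, if for all $x,y\in C$,

$$\langle f(x),y-x\rangle\ge0\ \Rightarrow\ \langle f(y),y-x\rangle\ge\sigma\|y-x\|^2.$$

In both cases a solution $x^*$ satisfies $\langle f(y),y-x^*\rangle\ge0$ for all $y\in C$. In the second case there is at most one solution.

**Definition 2.2** A *body* is a closed convex set $W=-W$, possibly unbounded, with $0$ in its interior. Its polar is $W^\circ=\{p\mid\langle p,h\rangle\le1\ \forall h\in W\}$. We define

$$\Gamma(W)=\sup\ \log\det\Big(I+\sum_i\alpha_i\,p_i\otimes p_i\Big),$$

where the supremum is over finite families $p_i\in W^\circ$ and weights $\alpha_i\ge0$ with sum $1$.

**Lemma 2.1** *The function $\Gamma$ is finite and nonincreasing under inclusion. Moreover:*

(a) $\Gamma(W/t)\le t^2\Gamma(W)$ *for* $t\ge1$;

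(b) $\Gamma(W_1\cap W_2)\le\Gamma(W_1)+\Gamma(W_2)$;

(c) $\Gamma(r\mathbb B)\le r^{-2}$;

(d) $\Gamma(\{h\mid\|\Pi h\|\le r\})\le m\log(1+\frac1{mr^2})$ *for an orthogonal projector $\Pi$ of rank at most $m$.*

*Proof* Polarity reverses inclusions, which gives monotonicity. Part (a) follows from $1+t^2\lambda\le(1+\lambda)^{t^2}$ for $\lambda\ge0$.

The polars $W_1^\circ,W_2^\circ$ are weakly compact, so every $p\in(W_1\cap W_2)^\circ$ is a convex combination of some $p'\in W_1^\circ$ and $p''\in W_2^\circ$. Then $p\otimes p\preceq p'\otimes p'+p''\otimes p''$. Part (b) now follows from $\det(I+X+X')\le\det(I+X)\det(I+X')$ for $X,X'\succeq0$.

In (c) and (d) the operator $\sum\alpha_ip_i\otimes p_i$ has trace at most $r^{-2}$, and in (d) it has rank at most $m$. Apply $\log(1+\lambda)\le\lambda$ and Jensen's inequality, respectively. Finiteness follows from (c). □

For a finite set $Y\subset C$ and a nonempty bounded closed convex set $X$, put

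$$\psi_Y(u)=\min_{y\in Y}\langle f(y),y-u\rangle,\qquad\Delta(X,Y)=\max_{u\in X}\psi_Y(u),$$

with $\psi_\emptyset=+\infty$. The function $\psi_Y$ is concave, and

$$\psi_Y(v)\ge-\operatorname{Gap}(v),\quad\forall v\in C.\tag{2.1}$$

If $Y\ne\emptyset$, the minimax theorem gives convex weights $\alpha_y$ such that

$$\sum_{y\in Y}\alpha_y\langle f(y),y-u\rangle\le\Delta(X,Y),\quad\forall u\in X.\tag{2.2}$$

We write $\bar y(X,Y)=\sum\alpha_yy$. This point belongs to $C$.

**Lemma 2.2** *Let $Y\neq\emptyset$ and $\bar y=\bar y(X,Y)$.*

(a) *If $f$ is monotone and $C\subset X$, then $\operatorname{Gap}(\bar y)\le\Delta(X,Y)$.*

(b) *If $f$ is $\sigma$-strongly pseudomonotone and $X$ contains the solution $x^*$, then $\sigma\|\bar y-x^*\|^2\le\Delta(X,Y)$.*

*Proof* For (a), insert $\langle f(u),y-u\rangle\le\langle f(y),y-u\rangle$ into (2.2). For (b), take $u=x^*$, and use $\sigma\|y-x^*\|^2\le\langle f(y),y-x^*\rangle$ and the convexity of the squared norm. □

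**Definition 2.3** Let $m\ge1$. We say that $c$ has a *corner of rank $m$* at $x^*\in C$ if there are constants $A,K>0$ and an orthogonal projector $\Pi$ of rank at most $m$ such that

$$c(x^*+h)\le A\|\Pi h\|+K\|h\|^2,\quad\forall h\in H.\tag{2.3}$$

**Remark 2.1** A function with a Lipschitz gradient, as in [9], has a corner of rank $1$ at every point of $C$. The property is preserved under finite maxima, and the ranks add. Condition (2.3) does not require differentiability at any point.

**Lemma 2.3** *Let $f$ be monotone or strongly pseudomonotone, and let (2.3) hold at a solution $x^*$. For $0<\varepsilon\le GR$, put*

$$W_\varepsilon=\Big\{h\ \Big|\ \|\Pi h\|\le\frac{\varepsilon}{2\eta A},\ \|h\|^2\le\frac{\varepsilon}{4\eta K}\Big\}.$$

*There is a point $v_\varepsilon$ with $v_\varepsilon+W_\varepsilon\subset C$, $\|v_\varepsilon-x^*\|\le\varepsilon/G$ and $\operatorname{Gap}(v_\varepsilon)\le\varepsilon$.*

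*Proof* Let $\tau=\varepsilon/(2GR)\le1/2$ and $v_\varepsilon=(1-\tau)x^*+\tau\hat x$. Then $\|v_\varepsilon-x^*\|\le\varepsilon/G$ and $\tau\gamma=\varepsilon/\eta$. For $h\in W_\varepsilon$,

$$c(v_\varepsilon+h)\le(1-\tau)\,c\Big(x^*+\frac h{1-\tau}\Big)-\tau\gamma\le A\|\Pi h\|+2K\|h\|^2-\frac\varepsilon\eta\le0.$$

For $u\in C$ we have $\langle f(u),v_\varepsilon-u\rangle\le\langle f(u),v_\varepsilon-x^*\rangle\le\varepsilon$. □

## 3 Convergence of the ellipsoidal extragradient algorithm

Both algorithms maintain two polyhedra: $P$ records information on $c$, and $Q$ records information on $f$. We require a whole ellipsoid to fit in $P$, but only its center to lie in $Q$. This asymmetry is what separates the two terms of (1.3).

Let $\mathcal S$ be the set of invertible self-adjoint operators $S$ such that $0\preceq S\preceq I$ and $I-S$ has finite rank. Fix an anchor $z\in H$, a scale $s>0$, and finite intersections $P,Q$ of closed half-spaces. A pair $(x,S)\in H\times\mathcal S$ is *admissible* if

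$$x\in Q,\qquad x+sS^{1/2}\mathbb B\subset P.$$

Its *potential* is

$$\Phi(x,S)=\frac{\|x-z\|^2}{s^2}-\log\det S\ \ge0.\tag{3.1}$$

**Remark 3.1** If an admissible pair exists, then $\Phi$ attains its minimum over such pairs. Indeed, the ellipsoid lies in $\{\langle a,\cdot\rangle\le b\}$ exactly when $\langle a,x\rangle+s\|S^{1/2}a\|\le b$. Let $\Pi_V$ be the projector onto the span $V$ of the normals of $P$ and $Q$. Replace $(x,S)$ by

$$\big(z+\Pi_V(x-z),\ \Pi_VS\Pi_V+I-\Pi_V\big).$$

This preserves all constraints. It does not increase $\Phi$, by Fischer's determinant inequality and $S\preceq I$. The resulting problem is finite-dimensional and has compact sublevel sets. It is convex in the variables $(x,S^{1/2})$.

---

**Basic step** with data $(z,s,P,Q)$

1. Compute an admissible pair $(x,S)$ of least potential, and put $E=x+\frac s3S^{1/2}\mathbb B$. If $c(x)>0$, return the half-space $C(x)$.
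2. Compute the minimizer of $\langle f(x),\cdot\rangle$ on $E$,
$$y=x-\frac s3\,\frac{Sf(x)}{\|S^{1/2}f(x)\|},$$
with $y=x$ if $f(x)=0$. If $c(y)>0$, return the half-space $C(y)$.
3. If $f(y)=0$, terminate the calling algorithm with the solution $y$. Otherwise return the point $y$ and the number $\delta=\max_{w\in E}\langle f(y),y-w\rangle$.

---

A basic step evaluates each of $c$ and $f$ at most twice. Since $\langle f(x),y-w\rangle\le0$ for $w\in E$, we have

$$\delta\le\max_{w\in E}\langle f(y)-f(x),y-w\rangle\le\tfrac29Ls^2.\tag{3.2}$$

---

**Algorithm 1** Ellipsoidal extragradient algorithm

**Initialization:** Given $R$ and a budget $N\ge1$, set $s=15R/\sqrt N$, $P=Q=H$ and $Y=\emptyset$.

**Iterative steps:** Repeat $N$ times, stopping early if no admissible pair exists.

*Step 1.* Perform the basic step with data $(0,s,P,Q)$.

*Step 2.* If it returns a half-space, intersect $P$ with it. If it returns $(y,\delta)$, add $y$ to $Y$ and intersect $Q$ with $\{u\mid\langle f(y),y-u\rangle\ge\delta\}$.

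**Output:** $\bar y^N=\bar y(P\cap R\mathbb B,Y)$, provided that $Y\neq\emptyset$.

---

The analysis rests on the following stability property, whose constant does not depend on the dimension.

**Lemma 3.1** *Let $(x,S)$ and $E$ be as in the basic step. If $(x',S')$ is admissible and $\Phi(x',S')<\Phi(x,S)+\frac1{100}$, then*

$$x'\in\operatorname{int}E\qquad\text{and}\qquad E\subset x'+sS'^{1/2}\mathbb B.$$

*Proof* By scaling, assume $s=1$. Put $\bar x=(x+x')/2$, $d=x'-x$, $e=S^{-1/2}d$, and

$$\Lambda=\big(S^{-1/2}S'S^{-1/2}\big)^{1/2},\qquad T=\frac{I+6\Lambda+\Lambda^2}8=\Lambda+\frac{(I-\Lambda)^2}8.$$

We first show that $P$ contains $\bar x+\tilde S^{1/2}\mathbb B$, where

$$\tilde S=S^{1/2}TS^{1/2}+\tfrac1{12}\,d\otimes d.$$

Let $\{\langle a,\cdot\rangle\le b\}$ be one of the half-spaces defining $P$. Put $w=S^{1/2}a$, $p=\|w\|$, $q=\|\Lambda w\|=\|S'^{1/2}a\|$ and $t=\langle a,d\rangle$. Since both pairs are admissible,

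$$b-\langle a,\bar x\rangle\ge\max\Big\{p-\frac t2,\ q+\frac t2\Big\}=\frac{p+q}2+\frac{|q-p+t|}2.$$

We use $(\xi+t)^2\ge t^2/3-\xi^2/2$ with $\xi=q-p$, and then $pq\ge\langle\Lambda w,w\rangle$. This gives

$$(b-\langle a,\bar x\rangle)^2\ge\frac{(p+q)^2}4+\frac{(q-p+t)^2}4\ge\frac{p^2+6pq+q^2}8+\frac{t^2}{12}\ge\langle\tilde Sa,a\rangle,$$

which proves the containment.

Since $T\preceq(I+\Lambda^2)/2$, we have

$$\tilde S\preceq\tfrac12(S+S')+\tfrac1{12}d\otimes d\preceq I+\tfrac1{12}d\otimes d.$$

Hence at most one eigenvalue of $\tilde S$ exceeds $1$, and it is at most $1+\|d\|^2/12$. Let $\bar S$ be obtained by lowering that eigenvalue, if it exists, to $1$. Then $(\bar x,\bar S)$ is admissible, and

$$\log\det\bar S\ge\log\det\tilde S-\tfrac1{12}\|d\|^2.$$

Because $\det S\det\Lambda=(\det S\det S')^{1/2}$, we have

$$\log\det\tilde S=\tfrac12\log\det S+\tfrac12\log\det S'+D_1+D_2,$$

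where

$$D_1=\log\det\big(I+\tfrac18(I-\Lambda)^2\Lambda^{-1}\big)\ge0,\qquad D_2=\log\big(1+\tfrac1{12}\langle T^{-1}e,e\rangle\big)\ge0.$$

Also $\|\bar x-z\|^2=\frac12\|x-z\|^2+\frac12\|x'-z\|^2-\frac14\|d\|^2$. The minimality of $(x,S)$ therefore yields

$$\Phi(x,S)\le\Phi(\bar x,\bar S)\le\tfrac12\Phi(x,S)+\tfrac12\Phi(x',S')-D_1-D_2.$$

Thus $D_1+D_2<1/200$.

An eigenvalue of $\Lambda$ outside $[2/3,3/2]$ would give $D_1\ge\log(49/48)>1/200$. Hence $\frac23I\preceq\Lambda\preceq\frac32I$ and $T\preceq\frac{49}{32}I$. If $\|e\|\ge1/3$, then $D_2\ge\log(1+8/1323)>1/200$. So $\|e\|<1/3$, which means $x'\in\operatorname{int}E$.

Finally, for any $a\in H$ and $w=S^{1/2}a$,

$$\langle a,x'\rangle+\|S'^{1/2}a\|=\langle a,x\rangle+\langle w,e\rangle+\|\Lambda w\|\ge\langle a,x\rangle+\tfrac13\|w\|.$$

This inequality between support functions is the required inclusion. □

**Lemma 3.2** *Suppose that a basic step uses the pair $(x,S)$, and let $P'\subset P$ and $Q'\subset Q$ be polyhedra. Assume one of the following:*

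(i) *the step returns a half-space containing $P'$;*

(ii) *the step returns $(y,\delta)$, and $\langle f(y),y-u\rangle\ge\delta$ for all $u\in Q'$.*

*Then every pair admissible for $(z,s,P',Q')$ has potential at least $\Phi(x,S)+\frac1{100}$.*

*Proof* Such a pair is also admissible for $(z,s,P,Q)$. In case (i), a point of $E$ lies outside $P'$. In case (ii), $f(y)\ne0$, so $Q'$ does not meet $\operatorname{int}E$. Either fact rules out the conclusion of Lemma 3.1. □

**Lemma 3.3** *Let $P$ be an intersection of at most $N$ half-spaces, and let $x+W\subset P$ for a body $W$. There is $S\in\mathcal S$ with*

$$x+sS^{1/2}\mathbb B\subset P,\qquad-\log\det S\le\Gamma\big(W/(s\sqrt N)\big).$$

*Proof* Write $P=\{u\mid\langle p_i,u-x\rangle\le1,\ i=1,\dots,N\}$, allowing $p_i=0$. Then $p_i\in W^\circ$. Put

$$S=\Big(I+s^2\sum_{i=1}^Np_i\otimes p_i\Big)^{-1}.$$

If $h\in sS^{1/2}\mathbb B$, then $s^2\langle p_i,h\rangle^2\le\langle S^{-1}h,h\rangle\le s^2$, so $x+h\in P$. For the determinant, apply Definition 2.2 to the vectors $s\sqrt Np_i$ with weights $1/N$. □

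**Theorem 3.1** *Suppose that A1 and A2 hold and that $f$ is monotone. Let $v$ be any point and $W$ any body such that*

$$v+W\subset C,\qquad N\ge200\,\Gamma\big(W/(30R)\big).$$

*Then Algorithm 1 either terminates with a solution or returns $\bar y^N\in C$ with*

$$\operatorname{Gap}(\bar y^N)\le\operatorname{Gap}(v)+\frac{100LR^2}N.\tag{3.3}$$

*Proof* Assume that the algorithm does not terminate with a solution, and let $P,Q,Y$ be its final data. By Lemma 3.2, every pair admissible for these data has potential at least $N/100$. This holds vacuously if the loop stopped early.

Put $\bar\delta=\frac29Ls^2=50LR^2/N$. Suppose that some $u\in P\cap R\mathbb B$ satisfies

$$\psi_Y(u)\ge\operatorname{Gap}(v)+2\bar\delta,$$

and let $x=(u+v)/2$. By concavity and (2.1), $\psi_Y(x)\ge\bar\delta$. Hence $x\in Q$, by (3.2).

Since $u\in P$ and $v+W\subset C\subset P$, we also have $x+\frac12W\subset P$. Lemma 3.3 gives an admissible pair $(x,S)$ with

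$$\Phi(x,S)\le\frac{R^2}{s^2}+\Gamma\big(W/(30R)\big)\le\frac N{225}+\frac N{200}<\frac N{100},$$

which is a contradiction.

Therefore $Y\ne\emptyset$ and $\Delta(P\cap R\mathbb B,Y)\le\operatorname{Gap}(v)+2\bar\delta$. Lemma 2.2(a) gives (3.3). □

**Corollary 3.1** *Suppose that A1 and A2 hold, $f$ is monotone, and $c$ has a corner of rank $m$ at some solution. For $0<\varepsilon\le GR$, Algorithm 1 returns an $\varepsilon$-solution whenever $N$ exceeds a threshold of order*

$$1+\frac{(L+\eta K)R^2}{\varepsilon}+m\log\Big(1+\frac{\eta AR}{\varepsilon}\Big).$$

*In particular, its error is $O(1/N)$.*

*Proof* By Lemma 2.1,

$$\Gamma\big(W_\varepsilon/(30R)\big)\le\frac{3600\,\eta KR^2}{\varepsilon}+m\log\Big(1+\frac{3600\,\eta^2A^2R^2}{m\varepsilon^2}\Big).$$

Apply Theorem 3.1 to $v_{\varepsilon/2}$ and $W_{\varepsilon/2}$ from Lemma 2.3. □

We close the section by showing that Theorem 3.1 is optimal for every shape $W$.

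Fix $L,R,\varepsilon>0$ and a body $W$. Let $\mathcal P$ be the class of pairs $(c,f)$ satisfying A1 and A2 such that $f$ is monotone and $v+W\subset C$ for some $v$ with $\operatorname{Gap}(v)\le\varepsilon/2$. An oracle call at $x$ returns either $f(x)$, or $c(x)$ together with some element of $\partial c(x)$. Let $N^*$ be the least worst-case number of calls with which a deterministic method outputs an $\varepsilon$-solution in $C$ for every problem in $\mathcal P$. The method may know $W,L,R$ and $\varepsilon$.

**Theorem 3.2** *If $H$ is infinite-dimensional and $W\subset\frac R2\mathbb B$, then*

$$\max\Big\{\frac{LR^2}{4\varepsilon}-3,\ \frac{\Gamma(W/R)}{1200}-1\Big\}\le N^*\le4\Big\lceil\frac{200LR^2}\varepsilon+180000\,\Gamma(W/R)\Big\rceil.$$

*Proof* The upper bound follows from Theorem 3.1 and Lemma 2.1(a). We prove the lower bounds in four steps.

*Step 1: Normals spanning a large volume.* For $a_1,\dots,a_n\in W^\circ$, put

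$$\theta(a_1,\dots,a_n)=\Big(\frac{R^2}{64n}\Big)^n\det\big(\langle a_i,a_j\rangle\big)_{i,j\le n},$$

with $\theta=1$ for $n=0$. The supremum $\Theta$ of these numbers is finite, because $W^\circ$ is bounded.

Let $r=R/20$, and take $p_i\in W^\circ$ with convex weights $\alpha_i$. We use the Cauchy–Binet formula and the bound $\sum_{|F|=n}\prod_{i\in F}\alpha_i\le1/n!\le(\mathrm e/n)^n$. They give

$$\det\Big(I+r^2\sum_i\alpha_ip_i\otimes p_i\Big)=\sum_Fr^{2|F|}\Big(\prod_{i\in F}\alpha_i\Big)\det(\langle p_i,p_j\rangle)_{i,j\in F}\le\Theta\sum_{n\ge0}\Big(\frac{64\mathrm e}{400}\Big)^n\le1.8\,\Theta,$$

where $F$ runs over the subsets of the index set. Hence we can fix a linearly independent family $a_1,\dots,a_n$ with

$$\log\theta\ge\Gamma(W/r)-\log2\ge\frac{\Gamma(W/R)}{400}-\log2.\tag{3.4}$$

If $n=0$, the bound involving $\Gamma$ is trivial. We therefore assume $n\ge1$ in Steps 2 and 3.

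*Step 2: Hiding a translate of $W$.* Let $e_1,\dots,e_n$ be the Gram–Schmidt orthonormalization of the $a_i$. Put $\ell_i=\langle a_i,e_i\rangle>0$ and $\rho=R/(2\sqrt n)$. We take $f=0$ and $C=v+W$, where $v=\sum v_ie_i$ and the coordinates $v_i\in[-\rho,\rho]$ are chosen adaptively. Then $C\subset R\mathbb B$.

At the start of stage $i$, the coordinates $v_1,\dots,v_{i-1}$ are fixed. The possible values of $\langle a_i,v\rangle$ form an interval $\mathcal I$ of length $2\rho\ell_i$. While $|\mathcal I|\ge8$, we treat the next query $x^t$ to $c$ as follows, where $\mu$ is the midpoint of $\mathcal I$.

- If $\langle a_i,x^t\rangle\ge\mu$, replace $\mathcal I$ by its lowest quarter and put $g_t(u)=\langle a_i,u\rangle-\mu+1$.
- Otherwise, replace $\mathcal I$ by its highest quarter and put $g_t(u)=\mu-\langle a_i,u\rangle+1$.

In both cases $g_t(x^t)\ge1$, and $g_t(v)\le-1$ for every remaining choice of $v$. Since $\pm a_i\in W^\circ$, it follows that $g_t\le0$ on $v+W$.

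When $|\mathcal I|<8$, we fix $v_i$ so that $\langle a_i,v\rangle\in\mathcal I$ and pass to the next stage. Stage $i$ lasts at least $\log_4(\rho\ell_i/4)$ queries. By (3.4), the total number $N_0$ of queries that can be treated satisfies

$$N_0\ge\frac{\log\theta}{\log16}\ge\frac{\Gamma(W/R)}{1200}-1.$$

*Step 3: Consistent values and subgradients.* Put $c_t=\max_{\tau\le t}\kappa_\tau g_\tau$. Here $\kappa_t>0$ is chosen so small that $\kappa_tg_t(x^\tau)<c_\tau(x^\tau)$ for all $\tau<t$. This is possible because $c_\tau(x^\tau)>0$. The answer to $x^t$ is the value and a subgradient of $c_t$ at $x^t$.

Suppose that the method stops after fewer than $N_0$ queries. Treat its output as one more query, with index $t_0$, and complete the choice of $v$ consistently. With $\|\cdot\|_W$ the gauge of $W$, define

$$c=\max\big\{c_{t_0},\ \kappa(\|\cdot-v\|_W-1)\big\}.$$

For small $\kappa>0$ we have $c\ge c_t$ and $c(x^t)=c_t(x^t)$ for all $t\le t_0$. Thus all answers are correct for $c$. Moreover, $\{c\le0\}=v+W$ and $c(v)<0$, so $(c,0)\in\mathcal P$. The output is infeasible, and hence $N^*\ge N_0$.

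*Step 4: The operator term.* This is the classical construction of [10, 15], included for completeness. Suppose that a method makes $N$ calls to $f$, at $x^1,\dots,x^N$, and outputs $x^{N+1}$. Take $c(x)=\|x\|^2-R^2$, and let $2k\in\{N+2,N+3\}$.

For orthonormal vectors $e_1,\dots,e_{2k}$, put $e_0=e_{2k+1}=0$. Define $De_i=\frac L2(e_{i+1}-e_{i-1})$ for $1\le i\le 2k$, and let $D=0$ on the orthogonal complement. Then $D$ is skew and $\|D\|\le L$. Put

$$x^*=\frac R{2\sqrt k}\sum_{i=1}^ke_{2i},\qquad f(x)=D(x-x^*)=Dx+\frac{LR}{4\sqrt k}e_1.$$

This problem belongs to $\mathcal P$, with $v=x^*$.

Choose each $e_i$ orthogonal to all $x^t$ with $t<i$. This can be done during the run, because $f(x^t)$ then depends only on $e_1,\dots,e_{t+1}$. In particular $x^{N+1}\perp e_{2k}$.

The point $u=x^*-\frac R{2\sqrt k}\sum_{i=1}^ke_{2i-1}$ lies in $C$, and $f(u)=-\frac{LR}{4\sqrt k}e_{2k}$. Therefore

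$$\langle f(u),x^{N+1}-u\rangle=\frac{LR^2}{8k}\ge\frac{LR^2}{4(N+3)}.$$

If $x^{N+1}$ is an $\varepsilon$-solution, then $N\ge LR^2/(4\varepsilon)-3$. □

**Remark 3.2**

(a) The lower bound concerns the class $\mathcal P$, in which no feasible point is supplied in advance. Further structure can reduce the number of constraint calls, as global smoothness does in [19].

(b) We count oracle calls. A basic step needs more arithmetic than a projection onto one half-space, although the size of its subproblem is bounded in terms of the number of stored half-spaces alone.

## 4 Convergence of the multiscale algorithm

In this section we add two conditions.

**B1:** *The mapping $f$ is $\sigma$-strongly pseudomonotone on $C$, and $x^*$ is the solution of $VI(C,f)$.*

**B2:** *The function $c$ has a corner of rank $m$ at $x^*$.*

We enlarge $G$ if necessary so that $G\ge\sigma R$, keep $\eta=2GR/\gamma$, and put

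$$M_0=\max\{1,\ 4L/\sigma,\ 1024\,\eta K/\sigma\}.$$

If Algorithm 1 were simply restarted at each scale, its bound would charge the logarithmic term of Corollary 3.1 every time. To obtain a linear rate, we keep all half-spaces when the scale changes.

---

**Algorithm 2** Multiscale ellipsoidal extragradient algorithm

**Initialization:** Given $R,\sigma,M>0$, put

$$r_j=2^{-j}R,\qquad\varepsilon_j=\sigma r_j^2/16,\qquad s_j=r_j/\sqrt M.$$

Set $j=0$, $z^0=0$, $P=H$ and $Y=\emptyset$.

**Iterative steps:** In each pass, put $X=P\cap(z^j+2r_j\mathbb B)$ and perform one of the following steps.

*Step 1.* If $\Delta(X,Y)\le4\varepsilon_j$, set $z^{j+1}=\bar y(X,Y)$ and increase $j$ by one.

*Step 2.* Otherwise perform the basic step with data $(z^j,s_j,P,\{\psi_Y\ge\varepsilon_j\})$. If it returns a half-space, intersect $P$ with it. If it returns a point $y$, add $y$ to $Y$.

---

**Theorem 4.1** *Suppose that A1, A2, B1 and B2 hold, and let $M\ge M_0$. Then*

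$$\|z^j-x^*\|\le2^{-j}R$$

*for every $z^j$ generated by Algorithm 2, and $z^j\in C$ for $j\ge1$. For each $J\ge1$, the algorithm produces $z^J$, or terminates at $x^*$, within*

$$100\,(8M+7m)\,J+200\,m\log\Big(1+\frac{64\eta A}{\sigma R}\Big)\tag{4.1}$$

*basic steps.*

*Proof* We have $\|z^0-x^*\|\le r_0$. If $\|z^j-x^*\|\le r_j$, then $x^*\in X$, and Lemma 2.2(b) gives

$$\sigma\|z^{j+1}-x^*\|^2\le4\varepsilon_j=\sigma r_{j+1}^2.$$

This proves the first assertion.

Consider the first $n$ basic steps, all performed with $j<J$. For step $k$, let $j(k),P_k,Y_k$ be its data and $\Phi_k$ its least potential. Fix $k$ and write $j=j(k)$. Since the test in Step 1 failed, there is a point $u$ with

$$u\in P_k,\qquad\|u-z^j\|\le2r_j,\qquad\psi_{Y_k}(u)\ge4\varepsilon_j.\tag{4.2}$$

Because $G\ge\sigma R$, we have $\varepsilon_j\le Gr_j\le GR$. Let $v=v_{\varepsilon_j}$ and $W=W_{\varepsilon_j}$ be given by Lemma 2.3. Then

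$$v+W\subset P_k,\qquad\|v-z^j\|\le2r_j,\qquad\psi_{Y_k}(v)\ge-\varepsilon_j.\tag{4.3}$$

The inequality $M\ge1024\eta K/\sigma$ gives

$$W\supset\big\{h\mid\|h\|\le4s_j,\ \|\Pi h\|\le\varepsilon_j/(2\eta A)\big\}.\tag{4.4}$$

Put $t=\min\{1,\varepsilon_j/(4\eta As_j)\}$. By (4.2)–(4.4), the pair $\big(\frac{u+v}2,\ I-\Pi+t^2\Pi\big)$ is admissible at step $k$. Thus the step is well defined. Since $M\ge1$,

$$0\le\Phi_k\le4M+2m\log\frac1t\le4M+2mj+2m\log\Big(1+\frac{64\eta A}{\sigma R}\Big).\tag{4.5}$$

For $k<n$, we now compare $\Phi_{k+1}$ with $\Phi_k$. Write $j'=j(k+1)$.

*Case 1: $j'=j$.* If step $k$ returns $(y,\delta)$, then (3.2) and $M\ge4L/\sigma$ give $\delta\le\sigma r_j^2/18\le\varepsilon_j$. Hence Lemma 3.2 applies to either outcome of the step, and $\Phi_{k+1}\ge\Phi_k+\frac1{100}$.

*Case 2: $j'>j$.* Let $(x',S')$ be the pair used at step $k+1$. Put $\beta=s_{j'}/(4s_j)=2^{-(j'-j)-2}$ and

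$$x''=\tfrac12u+\tfrac14v+\tfrac14x',\qquad S''=(1-\beta^2)(I-\Pi)+\beta^2S'\in\mathcal S.$$

We claim that $(x'',S'')$ is admissible at step $k$. Since $Y_k\subset Y_{k+1}$, we have $\psi_{Y_k}(x')\ge0$. Therefore

$$\psi_{Y_k}(x'')\ge2\varepsilon_j-\varepsilon_j/4\ge\varepsilon_j.$$

By (4.2)–(4.4), convexity and $P_{k+1}\subset P_k$,

$$x''+s_j(I-\Pi)\mathbb B+s_j\beta S'^{1/2}\mathbb B\subset P_k.$$

The left side contains $x''+s_jS''^{1/2}\mathbb B$, because $\|S''^{1/2}a\|\le\|(I-\Pi)a\|+\beta\|S'^{1/2}a\|$ for all $a$. This proves the claim.

Next, $S''\succeq\beta^2S'$, and $\langle S''h,h\rangle\ge\langle S'h,h\rangle$ whenever $\Pi h=0$. By the Courant–Fischer theorem, at most $m$ eigenvalues of $S'^{-1/2}S''S'^{-1/2}$ are below $1$, and none is below $\beta^2$. Hence

$$\det S''\ge\beta^{2m}\det S'.$$

Finally, $\|z^{j'}-z^j\|\le\frac32r_j$ gives $\|x''-z^j\|\le2r_j+\frac14\|x'-z^{j'}\|$. Thus

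$$\frac{\|x''-z^j\|^2}{s_j^2}\le8M+\frac{\|x'-z^{j'}\|^2}{s_{j'}^2}.$$

Combining these estimates, we obtain

$$\Phi_k\le\Phi_{k+1}+8M+2m(j'-j+2)\log2.$$

Since $m\ge1$ and $6\log2+\frac1{100}<5$, both cases imply

$$\Phi_{k+1}\ge\Phi_k+\frac1{100}-(8M+5m)\big(j(k+1)-j(k)\big).$$

Summing over $k<n$ and applying (4.5) to $\Phi_n$ gives

$$\frac{n-1}{100}\le4M+(8M+7m)(J-1)+2m\log\Big(1+\frac{64\eta A}{\sigma R}\Big).$$

So $n$ is at most (4.1). Every other pass increases $j$, and the theorem follows. □

The parameters $\sigma$ and $M$ need not be known.

**Corollary 4.1** *Under A1, A2, B1 and B2, there is a method with only $R$ and a budget of $N$ basic steps as input that has the following property. For $J\ge1$, it returns $z\in C$ with $\|z-x^*\|\le2^{-J}R$ whenever $N$ exceeds a threshold of order*

$$(1+|\log\sigma|)^2\,\log^2(2M_0)\,\Big[(M_0+m)J+m\log\Big(2+\frac{\eta A}{\sigma R}\Big)\Big].$$

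*Proof* For integers $i$ and $l\ge1$, run Algorithm 2 with parameters $(\hat\sigma,M)=(2^i,2^l)$ for $\lfloor N/(4(1+|i|)^2l^2)\rfloor$ passes. These budgets sum to at most $N$. Halt a copy if its next pass is undefined. If some copy terminates with a solution, return that solution. Otherwise intersect all the sets $P$, unite all the sets $Y$, and return $z=\bar y(P\cap R\mathbb B,Y)$.

One copy has $\sigma/2<\hat\sigma\le\sigma$ and $2M_0\le M<4M_0$. Theorem 4.1 applies to it with $\hat\sigma$ in place of $\sigma$. Under the stated budget it produces $z^{j+1}$ for $j=2J-1$. Consider its data $P,Y$ at that moment.

For $u\in P\cap R\mathbb B$ and $t=r_j/(2R)$, the point $x^*+t(u-x^*)$ lies in $X$. Concavity and $\psi_Y(x^*)\ge0$ give $t\psi_Y(u)\le4\varepsilon_j$. Hence

$$\Delta(P\cap R\mathbb B,Y)\le\tfrac12\hat\sigma Rr_j\le\sigma\,4^{-J}R^2.$$

Shrinking $P$ and enlarging $Y$ can only decrease $\Delta$. Lemma 2.2(b) completes the proof. □

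## 5 Examples

We verify the geometric hypotheses analytically for three nonsmooth classes; no numerical experiments are reported. Conditions A1 and A2 remain in force, and $x^*$ denotes a solution. The algorithms see only half-spaces, not the structure described below.

**Example 5.1** (Piecewise smooth constraints) Let $c=\max_{i\le n}c_i$, where each $c_i$ is convex with a $K_0$-Lipschitz gradient. Let $\Pi$ project onto the span of the gradients $c_i'(x^*)$ with $c_i(x^*)=0$. For these active indices,

$$c_i(x^*+h)\le\|c_i'(x^*)\|\,\|\Pi h\|+\tfrac12K_0\|h\|^2.$$

For the other indices, Young's inequality gives

$$c_i(x^*+h)\le\Big(\frac{\|c_i'(x^*)\|^2}{4|c_i(x^*)|}+\frac{K_0}2\Big)\|h\|^2.$$

Thus (2.3) holds with $m=\max\{1,\operatorname{rank}\Pi\}$. We obtain the rate $O(1/N)$ for monotone $f$ and a linear rate for strongly pseudomonotone $f$. Neither independence of the active gradients nor strict complementarity is needed.

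**Example 5.2** (Semidefinite constraints) Let $c(x)=\lambda_{\max}(F_0+Fx)$, where $F_0$ is a symmetric matrix and $F$ maps $H$ linearly into symmetric matrices with $\|Fh\|_{\rm op}\le a\|h\|$, $a>0$. Fix $g>0$. Let $U$ be the span of the eigenvectors of $F_0+Fx^*$ with eigenvalues above $-g$, and let $r=\dim U$. Denote by $(Fh)_U$ the compression of $Fh$ to $U$.

Split a unit vector as $\xi=\xi_1+\xi_2\in U\oplus U^\perp$. If $a\|h\|\le g/2$, then

$$\langle(F_0+Fx^*+Fh)\xi,\xi\rangle\le\|(Fh)_U\|_{\rm op}+2a\|h\|\|\xi_2\|-\frac g2\|\xi_2\|^2\le\|(Fh)_U\|_{\rm op}+\frac{2a^2}g\|h\|^2.$$

If $a\|h\|>g/2$, then $c(x^*+h)\le a\|h\|\le2a^2\|h\|^2/g$.

Let $\Pi$ project onto the orthogonal complement of the kernel of $h\mapsto(Fh)_U$. Then $\|(Fh)_U\|_{\rm op}\le a\|\Pi h\|$. Hence (2.3) holds with

$$A=a,\qquad K=2a^2/g,\qquad m=\max\{1,\ r(r+1)/2\}.$$

Corollary 3.1 and Theorem 4.1 apply. Each half-space requires one eigenvector, and the order of the matrices does not appear in the bounds.

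**Example 5.3** (State constraints) Let $H=L^2(0,1)$, let $b\ge b_0>0$ be continuous, and let $f$ be monotone on

$$C=\Big\{x\in R\mathbb B\ \Big|\ \int_0^tx\le b(t)\ \ \forall t\in[0,1]\Big\}.$$

A continuum of constraints may be active at $x^*$, so we use Theorem 3.1 directly. For $0<\tau\le1$, the point $v=(1-\tau)x^*$ satisfies $\operatorname{Gap}(v)\le\tau GR$. Also $v+W\subset C$ for $W=W_1\cap W_2\cap W_3$, where

$$W_1=\Big\{h\ \Big|\ \sup_t\Big|\int_0^th\Big|\le\tau b_0\Big\},\qquad W_2=\Big\{h\ \Big|\ |\langle x^*,h\rangle|\le\frac{\tau R^2}4\Big\},\qquad W_3=\sqrt{\frac\tau2}\,R\,\mathbb B.$$

In the orthonormal basis $e_1=1$, $e_{i+1}=\sqrt2\cos(i\pi\,\cdot)$, we have $|\langle\mathbf 1_{[0,t]},e_i\rangle|\le1/i$. The polar of $W_1/R$ is the closed convex hull of the functions $\pm\rho\mathbf 1_{[0,t]}$, where $\rho=R/(\tau b_0)$. Hadamard's inequality gives

$$\Gamma(W_1/R)\le\sum_{i\ge1}\log\Big(1+\frac{\rho^2}{i^2}\Big)\le\int_0^\infty\log\Big(1+\frac{\rho^2}{t^2}\Big)dt=\pi\rho.$$

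By Lemma 2.1,

$$\Gamma(W/R)\le\frac{\pi R}{\tau b_0}+\log\Big(1+\frac{16}{\tau^2}\Big)+\frac2\tau=O(1/\tau).$$

Taking $\tau$ to be a sufficiently large constant multiple of $1/N$ gives $\operatorname{Gap}(\bar y^N)=O(1/N)$. Half-spaces therefore achieve the extragradient rate on this set as well.
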